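\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm}
\usepackage{amsmath}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{pro}{\bf Proposition}

\begin{document}
\title[A convergence criterion for relaxed projections]{A convergence criterion for weighted averages of relaxed projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{convex feasibility, weighted projections, relaxation, reflection}
\subjclass[2020]{Primary 47J25; Secondary 47H09, 90C25}

\begin{abstract}
We determine the sequences of weights for which averaged relaxed projection algorithms, in the
general form of Bauschke and Borwein, solve every consistent convex feasibility problem in
Euclidean space. The total relaxation may approach or equal 2. The criterion contains theorems
of Szwarc and of Aharoni and Censor, and it holds in Hilbert space under a regularity assumption.
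For exact projections onto fixed sets we prove more: unless reflections in disjoint groups of
sets follow each other directly, the iterates have at most two cluster points, and convergence
in all dimensions is equivalent to convergence on the real line.
\end{abstract}
\maketitle

\section{Introduction and preliminaries}

A standard way of finding a common point of closed convex sets $C_1,\ldots,C_N\subset\mathbb R^d$
is the iteration
$$x^{(n)}=x^{(n-1)}-\sum_{i=1}^N\beta_i^{(n)}\bigl(x^{(n-1)}-P_{C_i}x^{(n-1)}\bigr),$$
where $P_{C_i}$ is the nearest point projection and the weights $\beta^{(n)}$ lie in
$$\mathcal B=\{\beta\in\mathbb R^N\mid \beta_i\ge 0,\ \beta_1+\ldots+\beta_N\le 2\}.$$
Put $s^{(n)}=\sum_{i=1}^N\beta_i^{(n)}$. Aharoni and Censor \cite{AC} proved convergence to a
common point when $\varepsilon\le s^{(n)}\le 2-\varepsilon$ and
\begin{equation}
\sum_{n=1}^\infty\beta_i^{(n)}=+\infty,\qquad i=1,\ldots,N.\tag{A}
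\end{equation}
Their theorem has been carried over to outer projections, to continuous cutters and to
perturbed iterations, again with the relaxation kept away from 2. We refer to \cite{FZ}, \cite{Ce}
and \cite[Thm 5.1]{CRZ}, and to the survey in \cite[Sec. 4]{CRZ}. Bauschke and Borwein
\cite[Thm 3.20(ii)]{BB} allowed $s^{(n)}$ to approach 2. In finite dimension Szwarc
\cite[Thm 2]{Sz} improved their result as follows. Let
$$\nu_i^{(n)}=\frac{2\beta_i^{(n)}(2-s^{(n)})}{\beta_i^{(n)}+2-s^{(n)}}$$
if $i$ is active at time $n$, i.e. $\beta_i^{(n)}>0$, and let $\nu_i^{(n)}=0$ otherwise. The
iterates converge to a common point if time can be cut into intervals $W_k$, in each of which
every index is active at least once, so that
\begin{equation}\label{sz}
\sum_k\min\{\nu_i^{(n)}\mid n\in W_k,\ \beta_i^{(n)}>0\}=+\infty .
\end{equation}

We will show that what has to be added to (A) is the following condition, in which
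$a^+=\max(a,0)$. For all integers $0\le t_0<t_1<\ldots$,
\begin{equation}
\sum_{k=1}^\infty\Bigl[\,2-\sum_{i=1}^N\Bigl(\beta_i^{(t_k)}-
\sum_{t_{k-1}<n<t_k}\beta_i^{(n)}\Bigr)^+\Bigr]=+\infty.\tag{B}
\end{equation}
Conditions (A) and (B) are sufficient for convergence, and they are strictly weaker than the
assumptions on the weights just quoted. They are also necessary in the class of projection
algorithms of \cite{BB}, where one may project onto supersets of the $C_i$ (Theorem 1). In
Section 4 we reduce them to the divergence of finitely many series in several cases. For exact
projections onto fixed sets, (B) is not always necessary. In Section 5 we find the necessary and
sufficient condition for that class as well, under an additional hypothesis (H) on the weights.
We do not obtain such a characterization for exact projections without (H).

From now on $C_1,\ldots,C_N$ are closed convex subsets of a real Hilbert space $X$ with nonempty
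intersection $C$. Let $[N]=\{1,\ldots,N\}$. For $S\subset[N]$ we write
$C_S=\bigcap_{i\in S}C_i$, with $C_\emptyset=X$, and $\beta_S=\sum_{i\in S}\beta_i$. Consider
mappings $T_i^{(n)}:X\to X$ whose reflections $R_i^{(n)}=2T_i^{(n)}-I$ satisfy
\begin{equation}\label{cut}
\|R_i^{(n)}x-c\|\le\|x-c\|,\qquad x\in X,\ c\in C_i .
\end{equation}
Recall that $T$ is firmly nonexpansive exactly when $2T-I$ is nonexpansive. So (\ref{cut}) holds
for every firmly nonexpansive mapping which fixes the points of $C_i$, in particular for the
projection onto a closed convex superset of $C_i$. It also holds for every cutter with fixed point
set $C_i$. An {\it orbit} is a sequence $(x^{(n)})_{n\ge m}$ such that for $n>m$
$$x^{(n)}=x^{(n-1)}-\sum_{i=1}^N\beta_i^{(n)}r_i^{(n)},\qquad
r_i^{(n)}=x^{(n-1)}-T_i^{(n)}x^{(n-1)}.$$
As in \cite[Prop. 2]{Sz} we allow any starting time $m\ge0$, so that finitely many weights play
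no role. With $\beta_0^{(n)}=2-s^{(n)}$, $R_0^{(n)}=I$ and $r_0^{(n)}=0$ each step is a convex
combination
\begin{equation}\label{conv}
x^{(n)}=\sum_{i=0}^N\tfrac12\beta_i^{(n)}R_i^{(n)}x^{(n-1)}.
\end{equation}

By (\ref{cut}) we have $\|r_i^{(n)}\|\le d(x^{(n-1)},C_i)$. We call an orbit {\it regular} if for
every $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$ and all nonempty
$J\subset[N]$,
$$\max_{i\in J}\|r_i^{(n)}\|\le\delta\quad\Longrightarrow\quad d(x^{(n-1)},C_J)\le\varepsilon .$$
If $X=\mathbb R^d$ for some $d$ and $T_i^{(n)}=P_{C_i}$, we speak of a {\it projection orbit}.

\medskip
\noindent{\bf Remark.} Orbits are bounded, by (\ref{cut}) and (\ref{conv}). Hence, by
compactness, an orbit in $\mathbb R^d$ is regular whenever $T_i^{(n)}=T_i$ is continuous with
fixed point set $C_i$. In particular every projection orbit is regular. The same argument applies
in $\mathbb R^d$ to the focusing algorithms of \cite{BB}, if we put $T_i^{(n)}=P_{C_i}$ for
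inactive $i$. For projections in Hilbert space, regularity follows from the innate bounded
regularity of the sets, a notion due to Bauschke \cite{B}.

\medskip
We will use (B) in the following form. For $t<t'$ and $S\subset[N]$ let
$$D_S(t,t')=\sum_{t<n<t'}\beta_S^{(n)}+\bigl(2-\beta_S^{(t')}\bigr).$$
This number is small when the sets indexed by $S$ are almost ignored between $t$ and $t'$, and
step $t'$ is almost an average of reflections in them. A {\it chain} consists of integers
$0\le t_0<t_1<\ldots$ and nonempty sets $S_1,S_2,\ldots\subset[N]$ for which the {\it cost}
$$\sum_{k=1}^\infty D_{S_k}(t_{k-1},t_k)$$
is finite. The $k$th term of (B) equals $\min_SD_S(t_{k-1},t_k)$, and $D_\emptyset=2$. Therefore
{\it {\rm (B)} holds if and only if there is no chain}. The cost of a chain can be made
arbitrarily small by dropping its initial terms.

\section{Auxiliary results}

The first estimate is standard, compare \cite[Lemma 3.2]{BB}. It is essential for us to keep
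the terms in which both indices are nonzero, since only they survive when $s^{(n)}=2$.

\begin{pro}
Given an orbit, let
\begin{equation}\label{E}
E_n=\sum_{0\le i<j\le N}\beta_i^{(n)}\beta_j^{(n)}\|r_i^{(n)}-r_j^{(n)}\|^2 .
\end{equation}
Then for $c\in C$, $J\subset[N]$ and $z\in C_J$ we have
\begin{align}
E_n&=\tfrac12\sum_{i=0}^N\beta_i^{(n)}\|R_i^{(n)}x^{(n-1)}-x^{(n)}\|^2,\label{var}\\
\|x^{(n)}-c\|^2&\le\|x^{(n-1)}-c\|^2-E_n,\label{fej}\\
\|x^{(n)}-z\|&\le\|x^{(n-1)}-z\|+\sum_{i\in[N]\setminus J}\beta_i^{(n)}\|r_i^{(n)}\|.\label{drift}
\end{align}
In particular $\sum E_n<+\infty$ and $d(x^{(n)},C)$ is nonincreasing. If $d(x^{(n)},C)\to0$, the
orbit converges to a point in $C$.
\end{pro}

\begin{proof}
Every convex combination $y=\sum p_iy_i$ satisfies
$$\sum_ip_i\|y_i-c\|^2-\|y-c\|^2=\sum_ip_i\|y_i-y\|^2=\sum_{i<j}p_ip_j\|y_i-y_j\|^2 .$$
Apply this to (\ref{conv}), where $y_i=x^{(n-1)}-2r_i^{(n)}$. Together with (\ref{cut}) it gives
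(\ref{var}) and (\ref{fej}). Next, $\|y_i-z\|\le\|x^{(n-1)}-z\|$ for $i\in J\cup\{0\}$, while
$\|y_i-z\|\le\|x^{(n-1)}-z\|+2\|r_i^{(n)}\|$ for the other $i$. Averaging gives (\ref{drift}).
Finally (\ref{fej}) implies $\|x^{(n')}-x^{(n)}\|\le2d(x^{(n)},C)$ for $n'\ge n$, which proves the
last assertion.
\end{proof}

The next proposition turns chains into divergent orbits.

\begin{pro}
Given a chain of cost $\delta$ and unit vectors $u_1,u_2,\ldots$ in $X$. Assume that for
$t_{k-1}<n\le t_k$ the mappings $R_i^{(n)}$ are nonexpansive and
$$R_i^{(n)}u_k=\begin{cases}u_{k+1}&\mbox{if }i\in S_k,\\ u_k&\mbox{if }i\notin S_k.\end{cases}$$
Then the orbit starting from $x^{(t_0)}=u_1$ satisfies $\|x^{(n)}-u_k\|\le\delta$ for
$t_{k-1}\le n<t_k$.
\end{pro}

\begin{proof}
For $t_{k-1}<n\le t_k$ the $n$th step is a nonexpansive mapping which sends $u_k$ to
$u_k+\frac12\beta_{S_k}^{(n)}(u_{k+1}-u_k)$. Hence
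\begin{align*}
\|x^{(n)}-u_k\|&\le\|x^{(n-1)}-u_k\|+\beta_{S_k}^{(n)},\\
\|x^{(n)}-u_{k+1}\|&\le\|x^{(n-1)}-u_k\|+2-\beta_{S_k}^{(n)}.
\end{align*}
Use the first inequality for $n<t_k$ and the second for $n=t_k$. The increments add up to the
cost of the chain.
\end{proof}

\noindent{\bf Remark.} Let $S\ne\emptyset$. Take $C_i=\{0\}$ for $i\in S$ and $C_i=X$ otherwise,
and let $T_i^{(n)}=P_{C_i}$. The $n$th step multiplies $\|x\|^2$ by
$1-\beta_S^{(n)}(2-\beta_S^{(n)})$. Thus in any space $X\ne\{0\}$ the convergence of these orbits
to $0$ requires
\begin{equation}\label{nec}
\sum_n\beta_S^{(n)}\bigl(2-\beta_S^{(n)}\bigr)=+\infty .
\end{equation}
Taking $S=\{i\}$ we see that (A) is necessary in all the statements below.

\section{Main result}

\begin{thm}
For a sequence $\beta^{(n)}\in\mathcal B$ the following are equivalent.
\begin{enumerate}
\item[(i)] Conditions {\rm(A)} and {\rm(B)} hold.
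\item[(ii)] For every Hilbert space and all closed convex sets $C_1,\ldots,C_N$ with nonempty
intersection $C$, every regular orbit converges in norm to a point in $C$.
\item[(iii)] The conclusion of {\rm(ii)} holds for the orbits in Euclidean spaces such that each
$T_i^{(n)}$ is the projection onto a closed convex superset of $C_i$ and
$\|r_i^{(n)}\|\ge\frac12d(x^{(n-1)},C_i)$.
\item[(iv)] The conclusion of {\rm(ii)} holds for the regular orbits in $\ell^2$ such that
$T_i^{(n)}=T_i$ is independent of $n$ and firmly nonexpansive, with fixed point set $C_i$.
\end{enumerate}
In particular, under {\rm(A)} and {\rm(B)} every projection orbit converges to a point in $C$.
\end{thm}

\noindent{\bf Remark.} The $k$th term of (B) is at least $2-s^{(t_k)}$. So (B) is automatic when
$\limsup s^{(n)}<2$, and we recover the theorem of Aharoni and Censor quoted above, as well as
\cite[Thm 3]{Sz}. We will see after Corollary 1 that (\ref{sz}) implies (A) and (B). To see that
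the improvement is strict let $N=2$ and
$$\beta_1^{(n)}=2-\frac1n,\qquad
\beta_2^{(n)}=\begin{cases}1/n&\mbox{for even }n,\\0&\mbox{for odd }n.\end{cases}$$
Here $s^{(n)}\to2$ and $\nu_2^{(n)}=0$ for every $n$, so none of the quoted theorems applies.
Nevertheless (A) and (B) hold, by Corollary 2 below. The algorithms in (iii) are linearly focusing
projection algorithms in the terminology of \cite{BB}. Hence no weaker assumption on the weights
is possible for that class.

\begin{proof}
The orbits in (iii) are regular by compactness. Thus (ii) implies (iii) and (iv).

(i)$\Rightarrow$(ii). We need a lemma. The idea of confining the orbit near a point which lies in
as many of the sets as possible is familiar from \cite{AC}, \cite{B} and \cite[Lemma 1]{Sz}.
Here we use it to separate the vectors $r_i^{(n)}$ into two groups.

\begin{lem}
Assume that a regular orbit does not converge to a point in $C$. Then there are $a>0$ and
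$0<\eta\le1$ with the following property. For every large $t$ there is a nonempty set
$S\subset[N]$ such that
$$E_n\ge a\,\beta_S^{(n)}\bigl(2-\beta_S^{(n)}\bigr)\qquad\mbox{whenever }n>t\mbox{ and }
\sum_{t<l<n}\beta_S^{(l)}\le\eta .$$
\end{lem}

\begin{proof}
By Proposition 1 there are constants $\varepsilon_N,M>0$ such that
$\varepsilon_N<d(x^{(n)},C)\le M$ for all $n$. In particular $\|r_i^{(n)}\|\le M$. By regularity
we can choose positive numbers $\varepsilon_{N-1},\ldots,\varepsilon_0$, in this order, so that
$6\varepsilon_p\le\varepsilon_{p+1}$ and
\begin{equation}\label{scale}
\max_{i\in J}\|r_i^{(n)}\|\le3\varepsilon_p\quad\Longrightarrow\quad
d(x^{(n-1)},C_J)\le\tfrac12\varepsilon_{p+1}
\end{equation}
for $0\le p<N$, all nonempty $J$ and all large $n$. Set $a=\varepsilon_0^2$ and
$\eta=\min(1,\varepsilon_0/M)$.

Given a large $t$, let $J$ be a set of largest cardinality satisfying
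$d(x^{(t)},C_J)\le\varepsilon_{|J|}$. The empty set satisfies this inequality and $[N]$ does not.
Hence $J$ exists and $S=[N]\setminus J$ is nonempty. Let $p=|J|$ and $z=P_{C_J}x^{(t)}$. If $n$ is
as in the statement, then (\ref{drift}) gives
$$\|x^{(n-1)}-z\|\le\varepsilon_p+M\eta\le2\varepsilon_p .$$
Thus $\|r_j^{(n)}\|\le2\varepsilon_p$ for $j\in J\cup\{0\}$, and
$\|x^{(n-1)}-x^{(t)}\|\le3\varepsilon_p$. If we had $\|r_i^{(n)}\|\le3\varepsilon_p$ for some
$i\in S$, then by (\ref{scale})
$$d(x^{(t)},C_{J\cup\{i\}})\le3\varepsilon_p+\tfrac12\varepsilon_{p+1}\le\varepsilon_{p+1},$$
contrary to the choice of $J$. Therefore
$\|r_i^{(n)}-r_j^{(n)}\|\ge\varepsilon_p\ge\varepsilon_0$ for all $i\in S$ and $j\in J\cup\{0\}$.
The weights with indices in $J\cup\{0\}$ add up to $2-\beta_S^{(n)}$, so the conclusion follows
from (\ref{E}).
\end{proof}

We continue the proof of Theorem 1. Assume (A), and suppose that a regular orbit does not converge
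to a point in $C$. We will construct a chain. Take $t_0$ so large that Lemma 1 applies to all
$t\ge t_0$ and
\begin{equation}\label{tail}
\sum_{n>t_0}E_n<a\eta .
\end{equation}
Given $t_{k-1}$, let $S_k$ be the set provided by the lemma for $t=t_{k-1}$, and write
$b_n=\beta_{S_k}^{(n)}$. By (A) there is a least integer $t_k>t_{k-1}$ with
$$\sum_{t_{k-1}<n\le t_k}b_n>\eta .$$
The lemma gives $E_n\ge ab_n(2-b_n)$ for $t_{k-1}<n\le t_k$. For $n<t_k$ we have
$b_n\le\eta\le1$, hence $E_n\ge ab_n$. If $b_{t_k}\le1$, the same bound holds for $n=t_k$, and
summation contradicts (\ref{tail}). So $b_{t_k}>1$, and consequently $E_{t_k}\ge a(2-b_{t_k})$.
Altogether
$$a\,D_{S_k}(t_{k-1},t_k)\le\sum_{t_{k-1}<n\le t_k}E_n .$$
Summing over $k$ shows that $(t_k,S_k)$ is a chain, so (B) fails.

\smallskip
By the remark ending Section 2, each of (iii) and (iv) implies (A). It remains to show that both
fail if there is a chain $(t_k,S_k)$. We may assume that its cost is at most $1/10$.

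\smallskip
(iii)$\Rightarrow$(i). Let $X$ have an orthonormal basis $e_{S,j}$, where
$\emptyset\ne S\subset[N]$ and $j\in\{0,1\}$. Let $C_i$ be the convex cone generated by the
vectors $e_{S,j}$ with $i\notin S$. Then $C=\{0\}$. Put $u_k=e_{S_k,\,k\bmod2}$, so that
$u_k\perp u_{k+1}$. Let $t_{k-1}<n\le t_k$. For $i\notin S_k$ we have $u_k\in C_i$, and we take
$T_i^{(n)}=P_{C_i}$. For $i\in S_k$ let $T_i^{(n)}$ be the projection onto the half-space
$$\{x\mid\langle x,u_k\rangle\le\langle x,u_{k+1}\rangle\}.$$
This half-space contains $C_i$, and the reflection in it sends $u_k$ to $u_{k+1}$. By
Proposition 2 the orbit starting from $x^{(t_0)}=u_1$ satisfies $\|x^{(n-1)}-u_k\|\le1/10$. So it
does not tend to $0$. Moreover for $i\in S_k$
$$\|r_i^{(n)}\|\ge\frac1{\sqrt2}-\frac1{10}>\frac12\cdot\frac{11}{10}\ge\frac12\|x^{(n-1)}\|
\ge\frac12d(x^{(n-1)},C_i).$$
Hence (iii) fails.

\smallskip
(iv)$\Rightarrow$(i). Let $e_1,e_2,\ldots$ be the standard basis of $\ell^2$. Put
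$\sigma_i(k)=k+1$ if $i\in S_k$, and $\sigma_i(k)=k$ otherwise. Define
\begin{equation}\label{M}
(M_ix)_l=\max\bigl(\{0\}\cup\{x_k\mid\sigma_i(k)=l\}\bigr).
\end{equation}
Then $M_i0=0$ and $M_ie_k=e_{\sigma_i(k)}$. The mapping $M_i$ is nonexpansive, because
$$|(M_ix)_l-(M_iy)_l|^2\le\sum_{\sigma_i(k)=l}|x_k-y_k|^2 .$$
It maps the closed convex set $\Delta=\{x\mid x_k\ge0,\ \sum x_k\le1\}$ into itself. Let
$R_i=M_iP_\Delta$, $T_i=\frac12(I+R_i)$ and
$$C_i=\{x\in\Delta\mid x_k=0\mbox{ whenever }i\in S_k\}.$$
Then $T_i$ is firmly nonexpansive, it fixes the points of $C_i$, and $C=\{0\}$. Proposition 2 with
$u_k=e_k$ yields an orbit which does not tend to $0$. We claim that for nonempty $J$ and
$\varepsilon>0$
\begin{equation}\label{hold}
\max_{i\in J}\|x-R_ix\|\le\varepsilon\quad\Longrightarrow\quad
d(x,C_J)\le\varepsilon+(2\varepsilon)^{1/4}.
\end{equation}
This will show that $C_i$ is the fixed point set of $T_i$ and that all orbits are regular, so that
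(iv) fails.

Let $y=P_\Delta x$ and $i\in J$. Since $R_ix\in\Delta$, we have $\|x-y\|\le\varepsilon$ and
$\|y-M_iy\|=\|P_\Delta x-P_\Delta R_ix\|\le\varepsilon$. Suppose $i\in S_l$. The only possible
solution of $\sigma_i(k)=l$ is $k=l-1$. So if $y_l>\varepsilon$, then $l>1$, $i\in S_{l-1}$ and
$y_{l-1}\ge y_l-\varepsilon$. By induction $y_{l-j}\ge y_l-j\varepsilon$ as long as the right hand
side is positive. Therefore
$$1\ge\sum_{j\ge0}(y_l-j\varepsilon)^+\ge\frac{y_l^2}{2\varepsilon}.$$
Thus $y_l\le\sqrt{2\varepsilon}$ whenever $S_l\cap J\ne\emptyset$. As $\sum y_l\le1$, the squares
of these coordinates add up to at most $\sqrt{2\varepsilon}$. Replacing them with zeros gives a
point of $C_J$, which proves (\ref{hold}).
\end{proof}

\noindent{\bf Example 1.} One might expect that (\ref{sz}) can be replaced with
$\sum_n\nu_i^{(n)}=+\infty$ for each $i$. This is false, even for exact projections. Let $C_1$ and
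$C_2$ be lines through the origin of $\mathbb R^2$ which meet at the angle $\pi/3$, and let
$R_1,R_2$ be the reflections in them. If $u\in C_1$ is a unit vector and $v=R_2u$, then
$w=R_1v\in C_2$. Apply periodically, in this order,
$$R_2,\ R_1,\ P_{C_2},\ R_1,\ R_2,\ P_{C_1}.$$
Each of $\nu_1^{(n)}$ and $\nu_2^{(n)}$ equals 1 once in every period. Yet the orbit of $u$ is
$v,w,w,v,u,u,\ldots$

\section{Explicit conditions}

\begin{cor}
For a finite interval $W$ of positive integers let
$$\theta(W)=\min\Bigl\{\min_{n\in W}\bigl(2-s^{(n)}\bigr),\
\min_{i\in[N]}\sum_{n\in W}\beta_i^{(n)}\Bigr\}.$$
If $\sum_j\theta(W_j)=+\infty$ for some pairwise disjoint intervals $W_j$, then {\rm(A)} and
{\rm(B)} hold.
\end{cor}

\begin{proof}
Condition (A) is clear. Suppose there is a chain, and let $W$ lie to the right of $t_0$. If $W$
contains some $t_k$, then $\theta(W)\le2-\beta_{S_k}^{(t_k)}$. Otherwise $W$ lies strictly between
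some $t_{k-1}$ and $t_k$, and $\theta(W)\le\sum_{n\in W}\beta_{S_k}^{(n)}$. In both cases
$\theta(W)$ is at most the part of the cost contributed by the times $n\in W$. Hence
$\sum_j\theta(W_j)<+\infty$.
\end{proof}

\noindent{\bf Remark.} Since $\nu_i^{(n)}\le2\min(\beta_i^{(n)},2-s^{(n)})$, the $k$th term of
(\ref{sz}) is at most $2\theta(W_k)$. Thus Corollary 1 contains \cite[Thm 2]{Sz}. (In the printed
statement of that theorem the range of the minimum is shifted by one. We read it as the interval
in which all indices occur, as its proof requires.) Conditions (A) and (B) are not affected by
absolutely summable changes of the weights, so \cite[Cor. 1]{Sz} is covered too.

\medskip
The sum in (\ref{slow}) below never exceeds 2. So the next result excludes only those sequences in
which the weight of some group of indices jumps, infinitely often, from nearly 0 to nearly 2 in
one step. It applies, for instance, to every convergent sequence $\beta^{(n)}$.

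\begin{cor}
Assume that
\begin{equation}\label{slow}
\limsup_{n\to\infty}\sum_{i=1}^N\bigl(\beta_i^{(n)}-\beta_i^{(n-1)}\bigr)^+<2 .
\end{equation}
Then all projection orbits converge to points in $C$ if and only if {\rm(A)} holds and
$\sum_n(2-s^{(n)})=+\infty$. In this case {\rm(B)} holds as well.
\end{cor}

\begin{proof}
Necessity follows from (\ref{nec}). Conversely, suppose that a series in (B) converges. By
(\ref{slow}) its terms with $k$ large and $t_k-t_{k-1}\ge2$ are bounded away from zero. So
$t_k=t_{k-1}+1$ for large $k$. The $k$th term then equals $2-s^{(t_k)}$, and
$\sum_n(2-s^{(n)})<+\infty$. Now apply Theorem 1.
\end{proof}

Next we find the weakest assumption which does not depend on the order of the steps. Let
\begin{align*}
\mathcal F&=\{S\subset[N]\mid\limsup_{n\to\infty}\beta_S^{(n)}=2\},\\
\gamma_n&=\min\bigl(\{2-s^{(n)}\}\cup\{\beta_S^{(n)}\mid S\in\mathcal F\}\bigr).
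\end{align*}

\begin{cor}
The following are equivalent.
\begin{enumerate}
\item[(i)] Condition {\rm(A)} holds and $\sum_n\gamma_n=+\infty$.
\item[(ii)] Every rearrangement of the sequence $\beta^{(n)}$ satisfies {\rm(A)} and {\rm(B)}.
\item[(iii)] For every rearrangement, and all firmly nonexpansive mappings $T_1,\ldots,T_N$ of a
Euclidean space which have a common fixed point, every orbit converges to such a point.
\end{enumerate}
\end{cor}

\begin{proof}
In a chain we have $\beta_{S_k}^{(t_k)}\to2$. Hence for large $k$ we get $S_k\in\mathcal F$ and
$D_{S_k}(t_{k-1},t_k)\ge\sum_{t_{k-1}<n\le t_k}\gamma_n$. So (i) excludes chains. As (i) is
invariant under rearrangements, it implies (ii). By Theorem 1, (ii) implies (iii).

We know that (iii) implies (A). Suppose $\sum\gamma_n<+\infty$. Then $\mathcal F$ is nonempty, so
$[N]\in\mathcal F$. Choose pairwise disjoint infinite sets $U_S\subset\mathbb N$, for
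$S\in\mathcal F$, such that $\sum_{n\in U_S}(2-\beta_S^{(n)})<+\infty$. Add to $U_{[N]}$ all the
remaining $n$ with $\gamma_n=2-s^{(n)}$; its series is still convergent. Split the integers which
are left into sets $V_S$, for $S\in\mathcal F$, so that $\gamma_n=\beta_S^{(n)}$ on $V_S$.

Let $S_k$ run periodically through $\mathcal F$, and let $p\ge2$ be a period. At stage $k$ list
the least unused element of $V_{S_k}$, if there is one, and then the least unused element of
$U_{S_k}$. This defines a rearrangement in which the ends of the stages, together with the sets
$S_k$, form a chain. Define $M_i$ on $\mathbb R^p$ by (\ref{M}), with indices taken modulo $p$.
The mappings $T_i=\frac12(I+M_i)$ are firmly nonexpansive and fix $0$. By Proposition 2 some orbit
comes within $1/10$ of each basis vector infinitely often. So (iii) fails.
\end{proof}

When the sets are used one at a time, the answer is particularly simple.

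\begin{cor}
Assume that each $\beta^{(n)}$ has at most one nonzero coordinate. Then all projection orbits of
all rearrangements converge to points in $C$ if and only if
$\sum_n\beta_i^{(n)}(2-\beta_i^{(n)})=+\infty$ for every $i$, and $\limsup_n\beta_i^{(n)}=2$ for
at most one $i$.
\end{cor}

\begin{proof}
If no upper limit equals 2, then $\liminf\gamma_n>0$. If only the $i$th does, then
$\gamma_n=\min(\beta_i^{(n)},2-\beta_i^{(n)})$. So sufficiency follows from Corollary 3. The
series must diverge by (\ref{nec}).

Suppose that the upper limits for $i=1,2$ both equal 2. Take $C_1,C_2,u,w$ from Example 1 and let
the other sets be $\mathbb R^2$. Select distinct terms of the sequence which differ by absolutely
summable errors from the weights of $R_2,R_1,R_1,R_2$, repeated periodically. The exact reflections
move $u$ to $w$ and back. Insert the remaining terms, at most one in each period. A term which
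uses $C_2$ is placed where the point is $w$, and any other term where the point is $u$. The
inserted steps do not move these points. Since all steps are nonexpansive, the true orbit started
from $u$ at the beginning of a late period stays within $1/2$ of the unit circle.
\end{proof}

\section{Exact projections}

In this section we consider only projection orbits, and we write $R_i=2P_{C_i}-I$ and $R_0=I$.
These reflections have a property which general nonexpansive mappings lack. If $R_iu=v$ and
$R_iv=w$, then
\begin{equation}\label{two}
\|v-w\|^2+\|u-w\|^2\le\|u-v\|^2 .
\end{equation}
Indeed, $\frac12(u+v)\in C_i$ and $\frac12(v+w)=P_{C_i}v$. Hence $\langle v-w,u-w\rangle\le0$,
which is (\ref{two}).

In order to use (\ref{two}) we assume that successive reflections share a set. Precisely, we
assume that there is $\varepsilon>0$ such that
\begin{equation}
\bigl(2-\beta_{S'}^{(t)}\bigr)+D_S(t,t')\ge\varepsilon\tag{H}
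\end{equation}
for all disjoint $S,S'\subset[N]$, all large $t$ and all $t'>t$. If (H) fails, there are disjoint
$S,S'$ and times $t_j<t_j'$ tending to infinity with $\beta_{S'}^{(t_j)}\to2$,
$\beta_S^{(t_j'-1)}\to0$ and $\beta_S^{(t_j')}\to2$. Thus (H) follows from (\ref{slow}). It also
holds if any two members of $\mathcal F$ intersect, for example if $\liminf_n\beta_i^{(n)}>0$ for
a single index $i$.

\begin{thm}
Let $\beta^{(n)}\in\mathcal B$ satisfy {\rm(H)}. Then every projection orbit has at most two
cluster points. Moreover the following are equivalent.
\begin{enumerate}
\item[(i)] Condition {\rm(A)} holds, and there is no chain with $S_{k+2}=S_k$ for all $k$.
\item[(ii)] For every $d$ and all closed convex sets $C_1,\ldots,C_N\subset\mathbb R^d$ with
nonempty intersection $C$, every projection orbit converges to a point in $C$.
\item[(iii)] The conclusion of {\rm(ii)} holds when $d=1$ and each $C_i$ is one of the sets
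$\{0\}$, $[0,+\infty)$, $(-\infty,0]$, $\mathbb R$.
\end{enumerate}
\end{thm}

\noindent{\bf Remark.} For repeated reflections in a single convex set, oscillation between two
points was observed by Motzkin and Schoenberg \cite{MS}. Hypothesis (H) cannot be omitted. The
orbit in Example 1 has three cluster points, although the weights satisfy (iii). Indeed, if one of
two cones in $\mathbb R$ contains the other, then one of the two projections maps into $C$.
Otherwise they are opposite half-lines, and $P_{C_2}R_1=0$.

\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (A). Given a chain with $S_{k+2}=S_k$ and cost less
than 1, let $C_i\subset\mathbb R$ be defined by requiring $x\le0$ if $i\in S_1$, and $x\ge0$ if
$i\in S_2$. Proposition 2 with $u_k=(-1)^{k-1}$ gives a divergent orbit. So (iii) implies (i).

If a projection orbit converges to a point $u\notin C_i$, then $R_iu\ne u$, and (\ref{var}) gives
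$\sum_n\beta_i^{(n)}<+\infty$. Thus under (A) every limit lies in $C$. It remains to show, using
only (H), that a divergent projection orbit has exactly two cluster points and gives rise to a
chain with $S_{k+2}=S_k$. Fix such an orbit. For $u\ne v$ let
$$S(u,v)=\{i\in[N]\mid R_iu=v\}.$$

\begin{lem}
For every $u\in\mathbb R^d$ there are $\rho,K>0$ with the following property. If $t$ is large and
$\|x^{(t)}-u\|\le\rho$, then there are $t'>t$ and $v\in\{R_1u,\ldots,R_Nu\}\setminus\{u\}$ such
that, with $e=K\sum_{t<n\le t'}E_n$,
\begin{align*}
\|x^{(n)}-u\|&\le\|x^{(t)}-u\|+e,\qquad t\le n<t',\\
\|x^{(t')}-v\|&\le\|x^{(t)}-u\|+e,\\
D_{S(u,v)}(t,t')&\le e .
\end{align*}
\end{lem}

\begin{proof}
Let $V=\{R_0u,\ldots,R_Nu\}$. Choose $\rho>0$ so that distinct points of $V$ are at least $6\rho$
apart and $\limsup\|x^{(n)}-u\|>2\rho$. This is possible because the orbit diverges.

Suppose $\|x^{(n-1)}-u\|\le2\rho$. Pick $j\in\{0,\ldots,N\}$ with $\beta_j^{(n)}\ge2/(N+1)$ and
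put $v_n=R_ju$. Let $\omega_n$ be the sum of $\beta_i^{(n)}$ over those $i\in\{0,\ldots,N\}$ for
which $R_iu\ne v_n$. Since reflections are nonexpansive, every such $i$ satisfies
$$2\|r_i^{(n)}-r_j^{(n)}\|=\|R_ix^{(n-1)}-R_jx^{(n-1)}\|\ge6\rho-4\rho=2\rho .$$
Hence $E_n\ge2\rho^2\omega_n/(N+1)$ by (\ref{E}). Moreover (\ref{conv}) gives
$$\|x^{(n)}-v_n\|\le\|x^{(n-1)}-u\|+\tfrac12\omega_n\operatorname{diam}V .$$
So there is $K$, independent of $n$, such that
\begin{equation}\label{step}
\omega_n\le KE_n,\qquad\|x^{(n)}-v_n\|\le\|x^{(n-1)}-u\|+KE_n .
\end{equation}

Let $t$ be so large that $K\sum_{n>t}E_n\le\rho$, and let $\|x^{(t)}-u\|\le\rho$. Apply
(\ref{step}) for $n=t+1,t+2,\ldots$ As long as $v_n=u$, the point $x^{(n)}$ stays within $2\rho$
of $u$ and we can go on. By the choice of $\rho$ this cannot last forever. Let $t'$ be the first
$n>t$ with $v_n\ne u$, and put $v=v_{t'}$. The first two inequalities follow from (\ref{step}).
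So does the third, because $\beta_{S(u,v)}^{(n)}\le\omega_n$ for $t<n<t'$ and
$2-\beta_{S(u,v)}^{(t')}=\omega_{t'}$.
\end{proof}

We continue the proof of Theorem 2. For each $u$ and $t$ as in Lemma 2 fix a choice of $t'$ and
$v$, and call them the {\it exit time} and the {\it exit point} from $u$ after $t$. Let $\Gamma$
be the set of those cluster points $(u,v)$ of the sequence $(x^{(n-1)},x^{(n)})$ for which
$u\ne v$. We make two observations, in both of which $t_j\to\infty$.

\smallskip
(a) {\it If $(x^{(t_j-1)},x^{(t_j)})\to(u,v)\in\Gamma$, then $\beta_{S(u,v)}^{(t_j)}\to2$.}
Indeed, $E_n\to0$. So (\ref{var}) gives $\beta_i^{(t_j)}\to0$ for every $i\in\{0,\ldots,N\}$ with
$R_iu\ne v$, including $i=0$.

\smallskip
(b) {\it Let $x^{(t_j)}\to v$, and let $w$ be the exit point from $v$ after $t_j$ for infinitely
many $j$. Then $(v,w)\in\Gamma$. If in addition $\beta_{S'}^{(t_j)}\to2$, then $R_iv=w$ for some
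$i\in S'$.} Indeed, by Lemma 2 the corresponding exit times $t_j'$ satisfy
$(x^{(t_j'-1)},x^{(t_j')})\to(v,w)$ and $D_{S(v,w)}(t_j,t_j')\to0$. By (H) the sets $S'$ and
$S(v,w)$ cannot be disjoint. A point $w$ as in (b) always exists, since there are finitely many
possible exit points from $v$.

\smallskip
The orbit is bounded, so $\Gamma\ne\emptyset$ by (b). We claim that $\Gamma$ is compact. Otherwise
some sequence $(u_j,v_j)\in\Gamma$ tends to a point $(v,v)$. We may assume that $S(u_j,v_j)=S'$
does not depend on $j$. By continuity $R_iv=v$ for $i\in S'$. By (a) we can choose $t_j\ge j$ with
$\|x^{(t_j)}-v_j\|\le1/j$ and $\beta_{S'}^{(t_j)}\ge2-1/j$. Then (b) gives $i\in S'$ with
$R_iv\ne v$, a contradiction.

Now let $(u,v)\in\Gamma$ minimize $\|u-v\|$. We claim that there is $\delta>0$ such that, whenever
$t$ is large and
\begin{equation}\label{near}
\|x^{(t-1)}-u\|\le\delta,\qquad\|x^{(t)}-v\|\le\delta,
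\end{equation}
the exit point from $v$ after $t$ is $u$. If not, there are $t_j\to\infty$ with
$(x^{(t_j-1)},x^{(t_j)})\to(u,v)$ and with a common exit point $w\ne u$. By (a) and (b) we have
$(v,w)\in\Gamma$, and some $i$ satisfies both $R_iu=v$ and $R_iv=w$. Then (\ref{two}) gives
$\|v-w\|<\|u-v\|$, which contradicts minimality.

This claim and (b) show that $(v,u)\in\Gamma$. This pair is minimal too, so the claim also holds
with $u$ and $v$ interchanged. Fix any $\delta$ small enough for both claims and for Lemma 2 at
$u$ and at $v$, and let $K$ be the larger of the two constants in that lemma. Choose a large $t_0$
which satisfies (\ref{near}) with $\delta/2$ in place of $\delta$, and such that
$K\sum_{n>t_0}E_n\le\delta/2$. Put $z_k=v$ for odd $k$ and $z_k=u$ for even $k$. Let $t_k$ be the
exit time from $z_k$ after $t_{k-1}$. By induction, using the two claims and Lemma 2, the
corresponding exit point is $z_{k+1}$, and
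$$\max\Bigl\{\max_{t_{k-1}\le n<t_k}\|x^{(n)}-z_k\|,\ \|x^{(t_k)}-z_{k+1}\|\Bigr\}
\le\frac\delta2+K\sum_{t_0<n\le t_k}E_n\le\delta .$$
So the orbit eventually stays within $\delta$ of $\{u,v\}$. Since $\delta$ can be arbitrarily
small, $u$ and $v$ are its only cluster points. Finally, the sets $S_k=S(z_k,z_{k+1})$ are
nonempty and satisfy $S_{k+2}=S_k$. By Lemma 2
$$\sum_kD_{S_k}(t_{k-1},t_k)\le K\sum_{n>t_0}E_n<+\infty,$$
so they form the required chain.
\end{proof}

\noindent{\bf Example 2.} Let $N=2$ and $q\ge0$. Repeat periodically the weights
$$(0,1),\quad(2,0),\quad\underbrace{(1,1),\ \ldots,\ (1,1)}_{q}.$$
Then (A) holds, and $\nu_1^{(n)}=0$ for all $n$. Every member of $\mathcal F$ contains 1, so (H)
holds. The weights are integers, hence in any chain $D_{S_k}(t_{k-1},t_k)=0$ for large $k$. This
forces $1\in S_k$. Consequently the late times $t_k$ are exactly the steps $(2,0)$ and $(1,1)$,
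with $S_k=\{1\}$ at the former and $S_k=\{1,2\}$ at the latter. These choices do give a chain, and
the least period of $S_k$ is $q+1$. By Theorem 2 the algorithm converges to a common point for all
pairs of intersecting closed convex sets in Euclidean spaces if and only if $q\ge2$. On the other
hand, for every $q$ the construction in the proof of Corollary 3 gives two firmly nonexpansive
mappings of a Euclidean space with a common fixed point and a divergent orbit. So Theorem 2 does
not extend to firmly nonexpansive mappings.

\end{document}
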